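# The Error Exponent of LS-Decomposition for Data Recovery in Wireless Sensor Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** LS-Decomposition recovers a low-rank sensory data matrix from incomplete readings that contain anomalies. Existing guarantees bound its failure probability by an inverse polynomial and leave the true probability open. In this paper, we determine its exponential rate for matrices of fixed rank. First, we give a variational formula for the error exponent that holds throughout the recovery region, apart from at most countably many values of the weight. Second, we prove that the exponent stays bounded away from zero up to the recovery threshold. Third, we obtain it in closed form for small weights, for long records, and for lossy networks with rare anomalies. In these cases it equals the exponent of a robust regression that is given the singular vectors. Finally, we show that this equality fails in general: the exponent can be set by an arbitrarily large coalition of nodes.

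## I. Introduction

The readings of a wireless sensor network form a matrix whose rows are nodes and whose columns are time slots. Packet loss removes many entries, and faults corrupt some of the rest. Liu, Wang, Kong, Qiu and Wu [1] recover such data by *LS-Decomposition*. For a record of $T$ slots, it minimizes the nuclear norm of a low-rank part plus $\lambda=1/\sqrt T$ times the $\ell_1$-norm of an anomaly part.

However, the reliability of this method has not been determined. After their Lemma 1, the authors of [1] remark that no exact result is available for the success probability, and they quote the lower bound $1-O(T^{-10})$. We ask how likely a failure really is, and what kind of event causes it.

The difficulty is that, when $\lambda$ is of order $1/\sqrt T$, several different accidents have probability $e^{-\Theta(T)}$. One node may deliver too few clean readings. Several nodes may have anomalies in the same slots. A block of about $\sqrt T$ nodes and $\sqrt T$ slots may carry aligned anomalies, although every node looks normal. An exact answer must compare all these events and their combinations.

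In this paper, we carry out this comparison. Firstly, we prove that the error exponent is the infimum of the costs of all finite coalitions of nodes or of slots (Theorem 1). Secondly, we show that it does not tend to zero at the boundary of the recovery region (Theorem 2). Thirdly, we identify three regimes in which a single node or slot decides it (Theorem 3). For example, take a square rank-one matrix with entries of equal magnitude, the weight of [1], a sampling rate $p<1$, and a small anomaly rate $\rho$. The failure probability is then
$$\Big(1-p+p\sqrt{\rho(2-\rho)}\Big)^{T+o(T)} .$$
Finally, we prove that no bound on the coalition size works for all matrices (Theorem 4).

Section II discusses related work, and Section III gives the model. Section IV describes the recovery region. Section V presents the exponent, and Section VI examines the dominant failures. Section VII concludes. The proofs of the theorems are in the appendix.

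## II. Related Work

We first review guarantees for low-rank recovery, and then the large deviation results closest to ours.

The convex program is principal component pursuit [2], [3] with missing entries. Its analysis has been extended to dense errors with random signs [4], to joint errors and erasures [5], and to random noise [6]. These works give sufficient conditions and state polynomially small upper bounds on the failure probability. The same is true of the recent order-optimal guarantee for matrix completion [7]. They allow the rank to grow, which we do not. At fixed rank, we obtain matching exponential bounds, and we obtain them up to the true threshold.

Sharp transitions for convex demixing are known when one component is randomly rotated [8]. Error exponents have been derived for rank minimization over finite fields [9] and for $\ell_1$-minimization with Gaussian measurements [10]. These models do not have the interplay of rows, columns and singular values that governs our problem.

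Two ideas come from other areas. In community detection, a semidefinite program succeeds down to the threshold at which a single vertex becomes ambiguous [11]. Theorem 3 is an analogue of this principle, while Theorem 4 shows its limits. In large deviations of the largest eigenvalue, one separates localized from delocalized directions, and blocks of side $\sqrt T$ are priced by a sub-Gaussian constant [12], [13]. We borrow this viewpoint. Our dual matrix, however, is itself the solution of an optimization problem, so those results do not apply to it.

## III. System Model and Problem Statement

### A. Notations

We write $\|\cdot\|$, $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, nuclear, Frobenius and entrywise $\ell_1$ norms, and $|\cdot|$ for Euclidean length. A *line* is a row or a column, and its *mass* is its $\ell_1$-norm. The operator $\mathcal P_{\mathcal B}$ keeps the entries in a set $\mathcal B$. Logarithms are natural.

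### B. Network Model

There are $N\le T$ nodes and $T$ slots, with $T\to\infty$ and $N/T\to\gamma\in(0,1]$. The true data form a deterministic matrix $L$ of fixed rank $r\ge1$. Its singular values are arbitrary, and its singular vectors form $U\in\mathbb R^{N\times r}$ and $V\in\mathbb R^{T\times r}$. As in [1], let
$$\mathcal P_{\mathcal T^\perp}H=(I-UU^\top)H(I-VV^\top),\qquad \mathcal P_{\mathcal T}H=H-\mathcal P_{\mathcal T^\perp}H .$$

Let $u_i$ and $v_j$ be the rows of $\sqrt N\,U$ and $\sqrt T\,V$. We assume that their empirical distributions converge weakly to laws $\nu_U$ and $\nu_V$ whose second moment matrices equal $I_r$. Bounded incoherence gives this along subsequences. Uniformly random subspaces satisfy it almost surely, with Gaussian limits, and we then condition on $L$.

Weak convergence and equality of the second moments imply uniform integrability. Thus, if $V^B$ keeps the rows of $V$ with $|v_j|\le B$, then
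$$\lim_{B\to\infty}\limsup_{T\to\infty}\|V-V^B\|_F=0, \tag{1}$$
and likewise for $U$. In particular, all rows of $U$ and $V$ have length $o(1)$.

### C. Measurement Model

The sink receives $\mathcal P_{\mathcal O}(R)$, where $R=L+S+Z$ and $\|Z\|_F\le\delta$. Fix $p\in(0,1]$ and $\rho\in(0,1)$. Each entry has an independent *state* $\omega_{ij}$ with the following law $P$. The last column is used in Section IV.

| State | Probability | $J(\omega_{ij})$ |
|---|---|---|
| missing | $1-p$ | $\{0\}$ |
| observed and clean, $S_{ij}=0$ | $p(1-\rho)$ | $[-1,1]$ |
| observed, $S_{ij}>0$ | $p\rho/2$ | $\{1\}$ |
| observed, $S_{ij}<0$ | $p\rho/2$ | $\{-1\}$ |

The magnitudes of the anomalies are arbitrary.

### D. Problem Statement

Let $\lambda=c/\sqrt T$, so that [1] uses $c=1$. LS-Decomposition solves
$$\min_{\hat L,\hat S}\ \|\hat L\|_*+\lambda\|\hat S\|_1\quad\text{s.t.}\quad \|\mathcal P_{\mathcal O}(R-\hat L-\hat S)\|_F\le\delta. \tag{2}$$
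For $\delta=0$ this is the minimization of $F(X)=\|X\|_*+\lambda\|\mathcal P_{\mathcal O}(L+S-X)\|_1$.

**Problem 1.** *Let $P_e$ be the probability that $L$ is not the unique minimizer of $F$. Find the limit of $-T^{-1}\log P_e$.*

## IV. Conditions for Recovery

Define the *gain* of a direction $H$ by
$$g(\omega,h)=\min_{y\in J(\omega)}yh,\qquad G(H)=\sum_{i,j}g(\omega_{ij},H_{ij}).$$
By the standard formula for the subdifferential of the nuclear norm (see [2]), the derivative of $F$ at $L$ in direction $H$ is
$$F'(H)=\langle UV^\top,H\rangle+\|\mathcal P_{\mathcal T^\perp}H\|_*-\lambda G(H). \tag{3}$$
Recovery succeeds if $F'(H)>0$ for all $H\ne0$. It fails if $F'(H)<0$ for some $H$.

By the minimax theorem,
$$b(\omega):=\min\{\|Y\|:Y_{ij}\in J(\omega_{ij})\}=\max\{G(H):\|H\|_*\le1\}.$$
Put $\beta=\limsup T^{-1/2}\operatorname{median}(b)$. This constant does not depend on $L$.

**Lemma 1.** *We have $\sqrt{p\rho}<\beta\le(1+\sqrt\gamma)\sqrt{p\rho}$. If $c\beta>1$, then $\limsup P_e\ge1/2$.*

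*Proof.* Let $S_0=\operatorname{sgn}\mathcal P_{\mathcal O}S$. Its entries are i.i.d., bounded and centered, with variance $p\rho$. By [14], in probability,
$$\|S_0\|\sim(1+\sqrt\gamma)\sqrt{p\rho T},\qquad \|S_0\|_*\sim m_\gamma N\sqrt{p\rho T},$$
where $m_\gamma<1$ is the mean of $\sqrt x$ under the Marchenko–Pastur law of mean one. The choice $Y=S_0$ gives the upper bound. The choice $H=S_0/\|S_0\|_*$ gives the lower bound, since $G(S_0)\sim p\rho NT$. Finally, $F'(H)\le\|H\|_*-\lambda G(H)$, so $\lambda b>1$ forces failure. ∎

We call $c<1/\beta$ the *recovery region*. It contains the weight of [1] whenever $p\rho<1/4$.

## V. The Error Exponent of LS-Decomposition

### A. Problem Analysis

Consider $k$ nodes. In one slot they have states $\omega\sim P^k$, and we put $J(\omega)=\prod_iJ(\omega_i)$. We describe a joint perturbation of their rows by a pair $(\Sigma,\Theta)$. The matrix $\Theta\in\mathbb R^{k\times r}$ moves the rows inside the row space of $L$. The positive semidefinite $k\times k$ matrix $\Sigma$ creates new singular directions, which the nodes may share. Define
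$$\phi(\omega,v)=\min_{y\in J(\omega)}\Big\{\tfrac12y^\top\Sigma y+y^\top\Theta v\Big\}-\frac{\operatorname{tr}\Sigma}{2c^2}. \tag{4}$$
The appendix shows that recovery fails when the average of $\phi$ over the slots exceeds a positive constant. The Chernoff cost of a nonnegative average is
$$I(\Sigma,\Theta)=\sup_{t\ge0}f(t),\qquad f(t)=-\int\log\mathbb E\,e^{t\phi(\omega,v)}\,d\nu(v).$$
Let
$$E_k(\nu,c)=\inf_{(\Sigma,\Theta)\ne0}I(\Sigma,\Theta),\qquad E(\nu,c)=\inf_{k\ge1}E_k(\nu,c).$$
The quantity $E_k$ is nonincreasing in both $k$ and $c$. A slot has $N$ entries, and $\lambda\sim c\sqrt\gamma/\sqrt N$. Accordingly, set
$$\mathcal E(c)=\min\big\{E(\nu_V,c),\ \gamma E(\nu_U,c\sqrt\gamma)\big\}. \tag{5}$$

### B. Theoretic Guarantees

**Theorem 1.** *For every $c<1/\beta$,*
$$\mathcal E(c+)\le\liminf_{T\to\infty}\frac{-\log P_e}{T}\le\limsup_{T\to\infty}\frac{-\log P_e}{T}\le\mathcal E(c-).$$
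*Hence $P_e=e^{-T\mathcal E(c)+o(T)}$ at every continuity point of the monotone function $\mathcal E$.*

*Moreover, for each $\alpha<\mathcal E(c+)$ there is a constant $C$ with the following property. With probability $1-O(e^{-\alpha T})$, for all $\delta$ and $Z$, every solution of (2) satisfies $\|\hat L-L\|_*\le C\sqrt N\,\delta$.*

An error bound proportional to $\delta$ implies exact recovery at $\delta=0$. Therefore no such bound, whatever its coefficient, can hold with an exponent above $\mathcal E(c-)$.

**Theorem 2.** *If $c^2p\rho<1$, then $E(\nu,c)>0$. Consequently $\mathcal E(c+)\ge\mathcal E(1/\beta)>0$ throughout the recovery region.*

The exponent of a channel code typically falls to zero as the rate approaches capacity. Here the exponent stays above a positive constant until recovery breaks down.

## VI. Revealing the Dominant Failures

### A. A Single Node or Slot

Let
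$$\Lambda(h)=\log\mathbb Ee^{g(\omega,h)}=\log\big(1-p+p(1-\rho)e^{-|h|}+p\rho\cosh h\big).$$
Taking $k=1$ and $\Sigma=0$ gives
$$E_{\rm or}(\nu)=\inf_{|\theta|=1}\ \sup_{t\ge0}\ -\int\Lambda(t\,\theta^\top v)\,d\nu(v)\ \ge\ E(\nu,c).$$
This is the exponent of an oracle that is given $V$ and fits each node by least absolute deviations.

**Theorem 3.** *We have*
$$\lim_{T\to\infty}-\frac1T\log P_e=\min\{E_{\rm or}(\nu_V),\ \gamma E_{\rm or}(\nu_U)\}$$
*in each of the following cases, with the remaining parameters fixed:*

1. *$c$ is sufficiently small;*
2. *$c^2p\rho<1$ and $\gamma$ is sufficiently small;*
3. *$c\le1$, $p<1$, and $\rho$ is sufficiently small.*

If $r=1$ and $|v|=1$, then $E_{\rm or}=-\log(1-p+p\sqrt{\rho(2-\rho)})$. For uniformly random subspaces, $E_{\rm or}=\sup_t-\mathbb E\Lambda(t\xi)$ with $\xi$ standard normal, whatever the rank.

### B. Coalitions of Nodes

**Theorem 4.** *Let $r=1$, and fix $p$, $\rho$, $\gamma$, $\nu_U$, a weight $c<1/\beta$ and an integer $k_0$. There is $d>0$ such that, for every $\eta>0$, some law $\nu_V$ with two positive atoms satisfies*
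$$E_{\rm or}(\nu_V)\ge E_{k_0}(\nu_V,c)\ge d\qquad\text{and}\qquad\mathcal E(c-)\le\eta .$$

The example is a steady signal with one short, strong burst. A few nodes that are corrupted throughout the burst are corrected by their other readings. Many such nodes share the cost of one new singular direction, and together they defeat the program.

The slot term in (5) is positive and independent of $\nu_V$. Thus the oracle, and any truncation of (5) at a fixed coalition size, can overestimate the exponent by an arbitrarily large factor. By Theorem 3, a smaller weight removes this loss.

## VII. Conclusion

We determined the error exponent of LS-Decomposition at fixed rank and under symmetric anomaly signs. It is governed by finite coalitions of nodes or slots, and it does not vanish as the weight approaches the recovery threshold. We have not computed $\beta$, and we have not excluded jumps of $\mathcal E$ outside the cases of Theorem 3. Growing rank and adversarial signs remain open.

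## Appendix

We use the following standard results.

- **Entropy inequality** [15]. $\mathbb E_Q X\le \mathrm{KL}(Q\|P)+\log\mathbb E_Pe^X$.
- **Gärtner–Ellis lower bound** [15]. Suppose $\psi(t)=\lim T^{-1}\log\mathbb Ee^{tX_T}$ is finite and differentiable on $\mathbb R$. Then $X_T/T$ lies in any given neighborhood of $x$ with probability at least $\exp(-T\sup_t\{tx-\psi(t)\}-o(T))$.
- **Talagrand's inequality** [16]. Let $\mathcal A$ be a set of state arrays. Except with probability $e^{-s^2/4}/\Pr(\mathcal A)$, the array $\omega$ has the following property. For all weights $w_{ij}\ge0$, some $\omega'\in\mathcal A$ satisfies $\sum_{\omega_{ij}\ne\omega'_{ij}}w_{ij}\le s\|w\|_F$.

### A. Two Properties of the Cost

A *kernel* $Q=(Q_v)$ assigns to each $v$ a law of $k$ states. Put $D(Q)=\int\mathrm{KL}(Q_v\|P^k)\,d\nu$, and let $\mathbb E_Q$ average over $v\sim\nu$ and $\omega\sim Q_v$.

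**Lemma 2.** *$I(\Sigma,\Theta)=\min\{D(Q):\mathbb E_Q\phi\ge0\}$, where the minimum of the empty set is $\infty$.*

*Proof.* The entropy inequality gives
$$f(t)+t\,\mathbb E_Q\phi\le D(Q)\qquad(t\in\mathbb R), \tag{6}$$
so $I\le D(Q)$ for every admissible $Q$.

Conversely, $f$ is concave and differentiable. The kernel $Q^t_v\propto e^{t\phi}P^k$ satisfies $\mathbb E_{Q^t}\phi=-f'(t)$ and $D(Q^t)=f(t)-tf'(t)$. If the supremum is attained at $t$, take $Q^t$. If it is finite and not attained, then $f'(t)\downarrow0$. In that case take the pointwise limit of $Q^t$ as $t\to\infty$ and use dominated convergence. ∎

**Lemma 3.** *Let $\sigma^2=\sup_{h>0}2\Lambda(h)/h^2$. Then $E(\nu,c)\le1/(2c^2\sigma^2)$.*

*Proof.* The function $\Lambda$ is negative for small $h>0$ and grows linearly at infinity. So the supremum is positive and is attained at some $h$. Under the tilted law $P_h\propto e^{g(\omega,h)}P$, the variable $g(\omega,1)$ has mean $m=\Lambda'(h)=\sigma^2h$. Also $\mathrm{KL}(P_h\|P)=m^2/(2\sigma^2)$.

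For large $k$, put $\pi=1/(c^2m^2k)$ and $Q_v=(1-\pi)P^k+\pi P_h^k$. Take $\Sigma=\mathbf 1\mathbf 1^\top$ and $\Theta=0$. Then
$$\phi\ge\tfrac12\Big(\sum_ig(\omega_i,1)\Big)_+^2-\frac{k}{2c^2},$$
and Jensen's inequality gives $\mathbb E_Q\phi\ge0$. By convexity, $D(Q)\le\pi km^2/(2\sigma^2)=1/(2c^2\sigma^2)$. Apply Lemma 2. ∎

### B. Proof of Theorem 1: Lower Bound on $P_e$

Fix $(\Sigma,\Theta)\ne0$ and consider the first $k$ rows. Let $\phi_j$ be the value of (4) in slot $j$, and let $y_j$ be a minimizer there. Let $H$ be supported on these rows, with columns $H_j=\Sigma y_j+\Theta v_j$.

The optimality of $y_j$ says that it minimizes $y^\top H_j$ over its box. Hence $G(H)=\sum_jy_j^\top H_j$. The operator $\mathcal P_{\mathcal T^\perp}$ annihilates the part of $H$ that involves $\Theta$. With $Y=(y_1,\dots,y_T)$, this gives
$$\|\mathcal P_{\mathcal T^\perp}H\|_*\le\|\Sigma^{1/2}\|_F\|\Sigma^{1/2}Y\|_F\le\frac{\operatorname{tr}\Sigma}{2\lambda}+\frac\lambda2\sum_jy_j^\top\Sigma y_j .$$
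Since $\|H\|_F=O(\sqrt T)$ and the rows of $U$ have length $o(1)$, equation (3) yields
$$F'(H)\le o(\sqrt T)-\lambda\sum_j\phi_j .$$

The function $\log\mathbb Ee^{t\phi}$ is Lipschitz in $v$, so $T^{-1}\log\mathbb E\exp(t\sum_j\phi_j)\to-f(t)$. The Gärtner–Ellis bound and (6) now give
$$P_e\ge e^{-TD(Q)-o(T)}\qquad\text{whenever }\mathbb E_Q\phi>0 .$$

Let $c''<c$, and take the kernel of Lemma 2 for $(\Sigma,\Theta)$ at weight $c''$. If $\Sigma\ne0$, it has $\mathbb E_Q\phi>0$ at weight $c$. If $\Sigma=0$, mix it with a small multiple of a kernel that places anomalies with the signs of $\Theta v$. This makes the mean positive at an arbitrarily small extra cost.

The exponent is therefore at most $E(\nu_V,c'')$. The same argument for columns gives the bound $\gamma E(\nu_U,c''\sqrt\gamma)$. Let $c''\uparrow c$. ∎

### C. Proof of Theorem 1: Upper Bound on $P_e$

Fix $c<c'<1/\beta$ and $0<\alpha<\mathcal E(c')$, and put $\lambda'=c'/\sqrt T$. Call an event *likely* if its complement has probability $O(e^{-\alpha T})$. We will find $\zeta>0$ for which it is likely that
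$$F'(H)>\zeta\qquad\text{whenever }\|H\|_*=1. \tag{7}$$

By convexity, (7) gives $F(X)-F(L)\ge\zeta\|X-L\|_*$, and hence exact recovery. With noise, the pair $(L,\mathcal P_{\mathcal O}S)$ is feasible in (2), so every solution has $F(\hat L)\le F(L)+2\lambda\sqrt{NT}\,\delta$. Thus (7) also gives the stated error bound. Letting $c'\downarrow c$ then proves the theorem.

Changing one state changes $g(\omega,h)$ by at most $2|h|$. Put $K=\alpha+1$, and suppose $\Pr(\mathcal A)\ge1/4$. By Talagrand's inequality, except with probability $4e^{-KT}$,
$$G(H)\le\max_{\omega'\in\mathcal A}G_{\omega'}(H)+4\sqrt{KT}\,\|H\|_F\qquad\text{for all }H. \tag{8}$$

We need three lemmas. The first shows that a dangerous direction has small $\ell_1$-norm.

**Lemma 4.** *For some constant $C$, it is likely that $G(H)\le C\sqrt T\|H\|_*-p(1-\rho)\|H\|_1$ for all $H$.*

*Proof.* Let $\chi_{ij}$ indicate a clean entry. Then
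$$G(H)+p(1-\rho)\|H\|_1=\langle S_0,H\rangle+\sum_{i,j}(\mathbb E\chi_{ij}-\chi_{ij})|H_{ij}| .$$
By symmetrization and contraction [17], the supremum over $\|H\|_*\le1$ has mean at most $\mathbb E\|S_0\|+2\mathbb E\|(\varepsilon_{ij}\chi_{ij})\|$, where the $\varepsilon_{ij}$ are independent random signs. Both matrices have independent, bounded, centered entries, so this mean is $O(\sqrt T)$. Markov's inequality supplies a set $\mathcal A$, and (8) finishes the proof. ∎

The second lemma handles a bounded number of lines.

**Lemma 5.** *(a) For each $k$, it is likely that every set of at most $k$ rows carries a matrix $A$ with*
$$A_{ij}\in\lambda'J(\omega_{ij}),\qquad AV=0,\qquad\|A\|\le1.$$

*(b) For some $\kappa>0$, it is likely that $\sum_jg(\omega_{ij},\theta^\top v_j)\le-\kappa T|\theta|$ for all $i$ and $\theta$.*

*The corresponding statements hold for columns, with $U$ in place of $V$.*

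*Proof.* Use (4) at weight $c'$, on a fixed set of $k$ rows. For each pair in the compact set $\operatorname{tr}\Sigma+\|\Theta\|_F=1$, choose $t$ and $\kappa>0$ with $f(t)-2\kappa t>\alpha$. By Chernoff's bound, $\sum_j\phi_j\le-2\kappa T$ fails with an exponent larger than $\alpha$.

The average $T^{-1}\sum_j\phi_j$ is Lipschitz in $(\Sigma,\Theta)$, uniformly in $T$ and $\omega$. Take a finite subcover, and then a union bound over at most $N^k$ sets of rows. For some $\kappa>0$, it is then likely that $\sum_j\phi_j\le-\kappa T$ for all these pairs and sets. The case $k=1$, $\Sigma=0$ is (b).

For (a), consider
$$\tfrac12\operatorname{tr}\big[\Sigma(YY^\top-\lambda'^{-2}I)\big]+\sqrt T\,\langle\Theta,YV\rangle,$$
with $Y_{ij}\in J(\omega_{ij})$, $\Sigma\succeq0$ and $\operatorname{tr}\Sigma+\|\Theta\|_F\le1$. It is convex in $Y$ and linear in $(\Sigma,\Theta)$. Its minimum over $Y$ is $\sum_j\phi_j\le0$. By the minimax theorem, a single $Y$ makes it nonpositive for all pairs. Take $A=\lambda'Y$. Smaller sets of rows follow by restriction.

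For columns the sums have $N$ terms, and the weight tends to $c'\sqrt\gamma$. We use $\alpha<\gamma E(\nu_U,c'\sqrt\gamma)$. ∎

The third lemma handles directions in which no line stands out.

**Lemma 6.** *For all $C_1,\zeta>0$ there is $\epsilon>0$ for which the following is likely. If $\|H\|_*\le1$, $\|H\|_1\le C_1\sqrt T$, and all lines of $H$ have mass at most $\epsilon\sqrt T$, then*
$$\lambda'G(H)\le\|H\|_*+\zeta .$$

*Proof.* Fix a small $\eta>0$. Let $H_1$ be the part of the singular value decomposition of $H$ with singular values above $\eta^2$. Its rank is at most $\eta^{-2}$, and $\|H-H_1\|_F\le\eta$.

**A small net for $H_1$.** Let $x,z$ be a pair of left and right singular vectors of $H_1$. Let $z^\flat$ keep the coordinates of $z$ of size at most $\epsilon^{-1/4}T^{-1/2}$. The squared row masses of $H$ sum to at most $C_1\epsilon T$, so
$$\eta^2|z^\flat|^2\le x^\top Hz^\flat\le|Hz^\flat|\le\sqrt{C_1}\,\epsilon^{1/4}.$$
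The vector $z-z^\flat$ has at most $\sqrt\epsilon\,T$ nonzero coordinates. The same holds for $x$.

Choose the supports of these sparse vectors, and then nets on those supports. For small $\epsilon$ we obtain a deterministic family of matrices $M$, with $\|M\|_*\le2$, that approximates every $H_1$ within $\eta$ in nuclear norm. Its size is at most $e^{q(\epsilon)T}$, where $q(\epsilon)\to0$ as $\epsilon\to0$ with $\eta$ fixed.

Fix one such $M$, and let $\mathcal B=\{(i,j):|M_{ij}|>\sqrt{\eta/T}\}$. This set has at most $4T/\eta$ elements.

**The entries in $\mathcal B$.** Since $\Lambda(h)\le\sigma^2h^2/2$, Chernoff's bound gives
$$\lambda'G(\mathcal P_{\mathcal B}M)\le\|M\|_F \tag{9}$$
except with probability $\exp(-T/(2c'^2\sigma^2))$. By Lemma 3, this exponent exceeds $\alpha$.

**The entries outside $\mathcal B$.** Among the matrices attaining $b(\omega')$, let $Y(\omega')$ be the unique one of least Frobenius norm. Reversing the anomaly signs on one line preserves the law of $\omega'$ and negates that line of $Y$. Hence $\mathbb E[Y_{ij}Y_{i'j'}]=0$ for distinct entries, and $\mathbb E\langle Y,\mathcal P_{\mathcal B^c}M\rangle^2\le4$. As $c'\beta<1$, the set
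$$\mathcal A=\{\omega':\lambda'\|Y\|\le1,\ \langle Y,\mathcal P_{\mathcal B^c}M\rangle\le4\}$$
has probability at least $1/4$ for large $T$. For $\omega'\in\mathcal A$,
$$G_{\omega'}(\mathcal P_{\mathcal B^c}H)\le\langle Y,\mathcal P_{\mathcal B^c}H\rangle\le4+\frac{\|H-M\|_*}{\lambda'}+\|\mathcal P_{\mathcal B}(H-M)\|_1 .$$

**Combining the two parts.** For small $\epsilon$, a union bound makes it likely that (9), and (8) for this $\mathcal A$, hold for all $M$. Choose $M$ within $\eta$ of $H_1$, and apply (8) to $\mathcal P_{\mathcal B^c}H$. We get
$$\lambda'G(H)\le\|M\|_F+\|H-M\|_*+2\lambda'\|\mathcal P_{\mathcal B}(H-M)\|_1+4c'\sqrt K\|\mathcal P_{\mathcal B^c}H\|_F+4\lambda'.$$
The first two terms sum to at most $\|H\|_*+2\eta$. Since $\|H-M\|_F\le2\eta$, we have $\|\mathcal P_{\mathcal B}(H-M)\|_1\le4\sqrt{\eta T}$. Finally,
$$\|\mathcal P_{\mathcal B^c}H\|_F^2=\langle\mathcal P_{\mathcal B^c}H,M\rangle+\langle\mathcal P_{\mathcal B^c}H,H-M\rangle\le C_1\sqrt\eta+2\eta .$$
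The total error is $O(\eta^{1/4})+o(1)$. Choose $\eta$ first and then $\epsilon$. ∎

Now we are ready to prove (7). Work on the likely events of Lemmas 4–6, with parameters chosen below. Suppose that $\|H\|_*=1$ and $F'(H)\le\zeta<1$. Constants in $O(\cdot)$ will not depend on $\zeta$ or $\epsilon$, and all estimates hold for large $T$.

By (3), $\lambda G(H)\ge-2$. Lemma 4 then gives $\|H\|_1\le C_1\sqrt T$, with $C_1$ independent of $\zeta$. Truncating $U$ and $V$ as in (1) shows that $\|U^\top HV\|_F=o(1)$. Therefore
$$\|\mathcal P_{\mathcal T^\perp}H\|_*\le\lambda G(H)+2\zeta. \tag{10}$$

**Step 1. Sort the lines.** Take $\epsilon\le\zeta$ from Lemma 6. Let $H'$ consist of any rows of $H$ that have mass at most $\epsilon\sqrt T$. Then $\|H'V\|_F\le B\sqrt{C_1\epsilon}+\|V-V^B\|_F$. After decreasing $\epsilon$, we may therefore assume that
$$\|H'V\|_F\le\zeta, \tag{11}$$
and likewise for columns.

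Order all lines by decreasing mass. Their total mass is at most $2C_1\sqrt T$. Let $k_1=1$ and $k_{m+1}=\lceil k_m^2/\epsilon^2\rceil$. For some $m\le\lceil2C_1/\epsilon\rceil$, the lines in positions $k_m+1,\dots,k_{m+1}$ have total mass at most $\epsilon\sqrt T$. Call these lines *middle*, the first $k=k_m$ lines *heavy*, and the others *light*.

Every line that is not heavy has mass at most $\epsilon\sqrt T$. Every light line has mass at most $2C_1\epsilon^2\sqrt T/k^2$. The number of heavy and middle lines is bounded independently of $T$ and $H$.

**Step 2. Join the certificates.** Lemma 5 gives a matrix $A$ on the heavy rows and a matrix $A'$ on the heavy columns. Restrict $A$ to the light columns and $A'$ to the light rows, obtaining $A_1$ and $A_2$. Let $H^\circ$ be the restriction of $H$ to light rows and light columns. Choose $W_0$ with $\|W_0\|\le1$ and $\langle W_0,H^\circ\rangle=\|H^\circ\|_*$.

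In the manner of norm-preserving completions [18], define
$$W=\begin{pmatrix}0&A_1\\ A_2&(I-A_2A_2^\top)W_0(I-A_1^\top A_1)\end{pmatrix}$$
on the heavy and light lines, and let $W$ vanish on the middle lines. For vectors $x=(x_1,x_2)$ and $z=(z_1,z_2)$,
$$x^\top Wz\le|x_1||A_1z_2|+|A_2^\top x_2||z_1|+|(I-A_2A_2^\top)x_2|\,|(I-A_1^\top A_1)z_2|\le|x||z| .$$
The last step uses Cauchy–Schwarz and the inequality $s+(1-s)^2\le1$ on $[0,1]$. Thus $\|W\|\le1$.

Each column of $H^\circ A_1^\top$ has length at most $\sqrt2\,c'C_1\epsilon/k$, by the bound on light masses. There are at most $k$ such columns, so $\|H^\circ A_1^\top\|_*=O(\epsilon)$. Similarly $\|A_2^\top H^\circ\|_*=O(\epsilon)$. The last block of $W$ therefore has inner product $\|H^\circ\|_*-O(\epsilon)$ with $H^\circ$.

For a heavy row $i$, define the slack
$$d_i=\sum_j\big(A_{ij}H_{ij}-\lambda'g(\omega_{ij},H_{ij})\big)\ge0,$$
and define it similarly for a heavy column. Let $\Delta$ be the sum of all slacks. The entries on middle lines, and those at crossings of heavy lines, have total mass $O(\epsilon\sqrt T)$. Applying Lemma 6 to $H^\circ$, we obtain
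$$\lambda'G(H)+\Delta\le\langle W,H\rangle+O(\zeta). \tag{12}$$

**Step 3. Bound $\mathcal P_{\mathcal T^\perp}H$.** We have
$$\langle W,\mathcal P_{\mathcal T}H\rangle=\langle WV,HV\rangle+\langle U^\top W,U^\top H\rangle-\langle U^\top WV,U^\top HV\rangle .$$
On the heavy rows, $W$ differs from $A$ in a bounded number of entries, each of size at most $\lambda'$. Since $AV=0$, these rows contribute $o(1)$ to the first term. The other rows contribute at most $\sqrt r\,\zeta$, by (11). The second term is similar, and the third is $o(1)$.

Hence $\langle W,H\rangle\le\|\mathcal P_{\mathcal T^\perp}H\|_*+O(\zeta)$. Together with (10) and (12), this gives
$$(c'/c-1)\|\mathcal P_{\mathcal T^\perp}H\|_*+\Delta=O(\zeta). \tag{13}$$

**Step 4. Bound $\mathcal P_{\mathcal T}H$.** Let $h$ be the $i$-th row of $H$, with $i$ heavy, and put $\theta=V^\top h$. The vector $h-V\theta$ is a row of $\mathcal P_{\mathcal T^\perp}H+UU^\top H(I-VV^\top)$, so its length is $O(\zeta)$. From $AV=0$ and Lemma 5(b),
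$$\sum_jA_{ij}h_j=O(\zeta),\qquad\lambda'\sum_jg(\omega_{ij},h_j)\le-c'\kappa|\theta|+O(\zeta).$$
Since $d_i=O(\zeta)$ by (13), we get $|\theta|=O(\zeta)$. With (11), every row of $HV$ has length $O(\zeta)$.

Fix $B$, independently of $\zeta$, so that $\|V-V^B\|_F\le1/(16r)$. The row lengths of $HV^B$ sum to at most $BC_1$. Therefore
$$\|HV\|_F^2=\langle HV,HV^B\rangle+\langle HV,H(V-V^B)\rangle\le O(\zeta)+\frac1{16r}.$$
The same bound holds for $U^\top H$. Both matrices have rank at most $r$, so
$$1=\|H\|_*\le\|HV\|_*+\|U^\top H\|_*+\|\mathcal P_{\mathcal T^\perp}H\|_*\le\tfrac12+O(\sqrt\zeta).$$
This is impossible for small $\zeta$, which proves (7). ∎

### D. Proofs of Theorems 2 and 3

Hoeffding's lemma gives $\Lambda(h)\le-p(1-\rho)|h|+h^2/2$. Since $\min_{|\theta|=1}\int|\theta^\top v|\,d\nu>0$, it follows that $E_{\rm or}>0$. Also $E_{\rm or}<\infty$, because $\Lambda\ge\log(p\rho)$.

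Fix a kernel $Q$ on $k$ states, with cost $D=D(Q)$. Let $D_i$ be the cost of its $i$-th marginal, so that $\sum_iD_i\le D$. Let $s_i\in\{0,\pm1\}$ be the sign of the observed anomaly, and let $\chi_i$ indicate a clean state. For a random vector $y$, define the norm $[y]=\|\mathbb E_Qyy^\top\|^{1/2}$.

**Bounds on the signs.** Let $\tau^2=\sup_{h>0}2h^{-2}\log(1-p\rho+p\rho\cosh h)$. Then $\tau\le1$, and $\tau\to0$ as $\rho\to0$. For a unit vector $x$, the variable $\xi=x^\top s$ satisfies, under $P^k$,
$$\mathbb Ee^{t\xi}\le e^{\tau^2t^2/2},\qquad\mathbb Ee^{\xi^2/(4\tau^2)}\le\sqrt2 .$$
Consequently $\log\mathbb Ee^{t\xi^2}\le tp\rho+O(t^2)$ for $0\le t\le1/8$. The entropy inequality gives
$$\int|\mathbb E_{Q_v}s|^2d\nu\le2\tau^2D,\qquad[s]^2\le4\tau^2(D+1),\qquad[s]^2\le p\rho+O(\sqrt D), \tag{14}$$
where the last bound holds for $D\le1/64$, with an absolute constant. Put $b_i=\mathbb E_Q[s_iv]$. Bessel's inequality gives $\sum_i|b_i|^2\le2\tau^2D$ and $|b_i|^2\le2\tau^2D_i$.

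**A criterion.** Suppose $D<E_{\rm or}$. By Lemma 2 applied to each marginal,
$$\mathbb E_Q\,g(\omega_i,\theta^\top v)<0\qquad\text{for all }i\text{ and all }\theta\ne0. \tag{15}$$
Suppose also that some $y=y(\omega,v)\in J(\omega)$ satisfies
$$\mathbb E_Q[yv^\top]=0,\qquad[y]<1/c. \tag{16}$$
Then $\mathbb E_Q\phi<0$ for every nonzero pair, by (16) if $\Sigma\ne0$ and by (15) if $\Sigma=0$. Hence, if (16) can be met whenever $D<d$, where $d\le E_{\rm or}$, Lemma 2 gives $E_k\ge d$.

**Construction of $y$.** Choose $B$ so that $\tilde v=v1_{\{|v|\le B\}}$ satisfies $\int\tilde v\tilde v^\top d\nu\succeq I/2$. Put $\Gamma_i=\mathbb E_Q[\chi_i\tilde v\tilde v^\top]$. Given $\kappa>0$, call $i$ *regular* if $\Gamma_i\succeq\kappa I$ and $|b_i|\le\kappa/B$. For regular $i$, take
$$y_i=s_i-\chi_i\tilde v^\top\Gamma_i^{-1}b_i .$$
Then $y_i\in J(\omega_i)$, $\mathbb E_Q[y_iv]=0$ and $\mathbb E_Q(y_i-s_i)^2\le|b_i|^2/\kappa$.

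For any other $i$, the attainable vectors $\mathbb E_Q[y_iv]$ form a convex set. By (15) and separation, this set contains $0$. Take any corresponding $y_i$, and note that $|y_i-s_i|\le\chi_i$. Altogether,
$$[y]\le[s]+\tau\sqrt{2D/\kappa}+\Big(\sum_{i\text{ irregular}}\mathbb E_Q\chi_i\Big)^{1/2}. \tag{17}$$

**Proof of Theorem 2.** Pinsker's inequality gives $\Gamma_i\succeq(p(1-\rho)/2-B^2\sqrt{D_i})I$. With $\kappa=p(1-\rho)/4$, there is thus $d_0>0$ such that $D_i\le d_0$ makes $i$ regular. By (14) and (17), $[y]\le\sqrt{p\rho}+o(1)$ as $D\to0$, uniformly in $k$. The criterion gives $E(\nu,c)>0$ when $c^2p\rho<1$. By Lemma 1, this covers $c=1/\beta$. ∎

**Proof of Theorem 3, cases 1 and 2.** If $D<E_{\rm or}$, at most $E_{\rm or}/d_0$ indices are irregular. So (17) is bounded independently of $k$, and $E(\nu,c)=E_{\rm or}(\nu)$ for all small $c$. Theorem 1 gives case 1.

In case 2, Lemma 1 gives $c\beta<1$ for small $\gamma$. For weights near $c$, the node term in (5) is bounded below by Theorem 2. The slot term equals $\gamma E_{\rm or}(\nu_U)$ once $\gamma$ is small, and it is then the smaller term. Thus $\mathcal E$ is constant near $c$, and Theorem 1 applies.

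**Proof of Theorem 3, case 3.** Let $m=\inf_{|\theta|=1}\nu(\theta^\top v\ne0)$, which is positive by Cauchy–Schwarz. Since $\Lambda\ge\log(1-p)$ and $\Lambda(0)=0$,
$$E_{\rm or}\le\bar E:=m\log\frac1{1-p}.$$
By compactness of the sphere, we can enlarge $B$ and choose $\epsilon>0$ so that every set $\{|v|\le B,\ |\theta^\top v|>\epsilon\}$ with $|\theta|=1$ has measure at least $0.9m$. These choices do not depend on $\rho$.

Let $D<E_{\rm or}$. All indices but at most one have $D_i\le\bar E/2$. For such an $i$, let $q$ be the $Q$-probability that the entry is observed, given that $v$ lies in one of the sets above. Convexity of relative entropy gives, for Bernoulli laws,
$$0.9m\,\mathrm{KL}(q\|p)\le\tfrac12m\,\mathrm{KL}(0\|p).$$
So $q$ is bounded below by a positive constant that depends only on $p$.

By (14), $\mathbb E_Qs_i^2$ and all $|b_i|$ tend to zero with $\rho$, uniformly in $Q$ and $k$. Hence there is $\kappa\in(0,1/4]$ such that, for small $\rho$, all these indices are regular.

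If the remaining index is irregular, then $\Gamma_i$ has an eigenvalue below $1/4$. This forces $B^2(1-\mathbb E_Q\chi_i)\ge1/4$. By (17),
$$[y]\le\sqrt{1-1/(4B^2)}+o(1)\qquad(\rho\to0).$$
For small $\rho$, the criterion therefore gives $E(\nu,c)=E_{\rm or}(\nu)$ on an interval $(0,c_1)$ with $c_1>1$. Lemma 1 gives $\beta<1$, and Theorem 1 completes the proof. ∎

### E. Proof of Theorem 4

Let $w=1/\epsilon$ with probability $\epsilon$, which is the burst, and let $w=a$ otherwise. Let $\nu_V$ be the law of $w/\sqrt{\mathbb Ew^2}$. Rescaling $v$ only rescales $\Theta$, so we work with $w$.

**Small coalitions are expensive.** Let $Q$ be a kernel on $k_0$ states with $D(Q)<d$. By (14), $|\mathbb E_Q[s_iw]|\le1+a\sqrt{2d}$. If $d$ and $\epsilon$ are small, Pinsker's inequality gives $\mathbb E_Q[\chi_i1_{\{w=a\}}]\ge p(1-\rho)/2$. Thus $y_i=s_i-z_i\chi_i1_{\{w=a\}}$ satisfies $\mathbb E_Q[y_iw]=0$ for some
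$$|z_i|\le\frac{2(1/a+\sqrt{2d})}{p(1-\rho)},$$
and
$$[y]\le\big(p\rho+O(\sqrt d)\big)^{1/2}+\sqrt{k_0}\,\max_i|z_i| .$$

By Lemma 1, $c^2p\rho<1$. We can therefore fix $a$ large and $d$ small, independently of $\epsilon$, so that $|z_i|<1$ and $[y]<1/c$. This gives (16). Varying $z_i$ slightly gives $\mathbb E_Q[y_iw]$ either sign, so (15) holds too. Hence $E_{k_0}(\nu_V,c)\ge d$.

**A large coalition is cheap.** Fix $k>a^2/c^2$. Let $Q$ give all $k$ nodes positive anomalies during the burst, and let it equal $P^k$ otherwise. Its cost is $k\epsilon\log(2/(p\rho))$.

Take $\Sigma=\mathbf 1\mathbf 1^\top$ and $\Theta=\theta\mathbf 1$, with $\theta=k/a^2$. The minimum in (4) is at least $\theta k/\epsilon$ during the burst, and at least $-\theta^2a^2/2$ otherwise. Therefore
$$\mathbb E_Q\phi\ge\frac{k^2}{2a^2}-\frac{k}{2c^2}>0,$$
and this remains true at slightly smaller weights. Lemma 2 gives $\mathcal E(c-)\le k\epsilon\log(2/(p\rho))$, which is at most $\eta$ for small $\epsilon$. ∎
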